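# Exactness of Efficient Point Methods for Factor Mixtures of r-Concave Distributions at High Probability Levels

Claude

*Autonomous unpublished manuscript*

**Abstract**

The efficient point methods of Dentcheva, Lai and Ruszczyński solve a convex relaxation of a problem with a joint probabilistic constraint. The relaxation is exact for $r$-concave distributions. We prove that it remains exact above some probability level if only the conditional distribution function, given a random factor, is jointly $r$-concave with $r$ finite. The factor may be multimodal and heavy-tailed, but needs a positive smooth density with a decay condition at infinity. The level depends on $r$ and on the law of the factor, and not on the number of inequalities or on the conditional distribution. For a common scale factor with a positive smooth density and a regular upper tail, and under a sign condition, we characterize the laws for which such a level exists. A gamma or Weibull factor qualifies if and only if its shape parameter differs from 2.

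**Keywords:** Stochastic Programming, Probabilistic Constraints, Efficient Points, Generalized Concavity, Factor Models

## 1 Introduction

Consider concave functions $f,g_1,\dots,g_m$ on $\mathbb{R}^n$, a convex compact set $\mathcal D\subset\mathbb{R}^n$, and a random vector $Y\in\mathbb{R}^m$ with distribution function $F$. For $p\in(0,1)$ we study the problem

$$\begin{aligned}&\max f(x)\\ &\text{subject to } \mathbb P[g(x)\ge Y]\ge p,\\ &x\in\mathcal D.\end{aligned}\tag{1}$$

Vectors are compared componentwise. The constraint says that $g(x)$ lies in the closed set

$$\mathcal Z_p=\{z\in\mathbb{R}^m: F(z)\ge p\},$$

whose minimal elements are called *$p$-efficient points*.

Dentcheva, Lai and Ruszczyński [4] proposed a dual and a primal method that generate such points. Their convergence theorem [4, Thm. 5.1] concerns the *convex hull problem*, in which $\mathcal Z_p$ is replaced by $\operatorname{co}\mathcal Z_p$. The limit points solve (1) when $F$ is $r$-concave, but otherwise they may be infeasible. The later regularized and bundle methods [5, 11] use the same relaxation.

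Outside the theory of Prékopa and Borell [2, 9], convexity for $p$ close to 1 is known for classes of independent components [6, 13], of copulas [7, 10], and of elliptical distributions [7, 12]. The elliptical results use polar coordinates for the entire random vector, and their thresholds can deteriorate with its dimension; see [7, Section 1.3].

We show that the methods solve (1) itself for mixtures of arbitrary $r$-concave distributions, $r\in\mathbb{R}$, above a level $p^*<1$ that does not depend on $m$ or on the distributions being mixed.

- Theorem 4.1 assumes that $\mathbb P[Y\le z\mid W=w]$ is upper semicontinuous and $r$-concave in $(z,w)$, where $W\in\mathbb{R}^d$ has a positive smooth density satisfying a tail condition. It covers $Y=X+\Gamma W$ for every matrix $\Gamma$ and every $X$ that is independent of $W$ and has an $r$-concave distribution function.
- Theorem 5.1 treats $Y=SX$, with a sign condition on $X$ and an independent factor $S>0$. Among positive smooth densities of $S$ with a regular upper tail, it identifies exactly those for which $p^*$ exists.
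- Theorem 6.1 is the resulting convergence theorem. In the scale model with an arbitrary law of $S$ and $r\ge-1$, it also guarantees the probability $p^2$.

The level $p^*$ depends on $r$ and on the law of the factor. We have not optimized it, and it may be close to 1.

Our second-order approach goes back to the treatment of Prékopa's theorem by Brascamp and Lieb [3]. The use of a decreasing density along rays is taken from [6, 12], and averaging over the pole is a classical device from Sobolev's integral representation. The new step is Proposition 3.4. It handles the central region, where the density of the factor has no concavity or monotonicity.

## 2 Smooth Approximations

A function $G$ with values in $[0,1]$ is *$r$-concave*, for $r<0$, if $G^r$ is convex, with $0^r=+\infty$. Log-concavity ($r=0$) and $r$-concavity for $r>0$ are stronger properties. Throughout, $r\in\mathbb{R}$ and

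$$\gamma=\max\{1,-r\},\qquad \ell=1+\gamma .$$

The only consequence of $r$-concavity that we use is the convexity of $V=G^{-\gamma}\ge1$.

**Lemma 2.1** *Let $G\not\equiv0$ be upper semicontinuous and $r$-concave. There are smooth convex functions $V_N$, with $1\le V_N\le V+1/N$, such that the functions $G_N=V_N^{-1/\gamma}$ converge pointwise to $G$, and each has bounded first and second derivatives. If $G$ is a distribution function, then $G_N$ is nondecreasing and equals 1 when all its arguments are large enough.*

**Proof:** The function $V$ is proper, convex and lower semicontinuous. Hence it is the supremum of a sequence of affine functions $l_i$. Let $V_N$ be the convolution of $\max\{1,l_1,\dots,l_N\}$ with a smooth probability density, whose support is so small that no value changes by more than $1/N$. This gives the first assertion.

If $G$ is a distribution function, then $V$ is nonincreasing and $\inf V=1$. Thus every $l_i$ is nonincreasing, and the constant ones do not exceed 1. This gives the second assertion. □

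We shall obtain convexity from the following observation. If $H''\le K(H')^2$ on an interval, with $K>0$, then $e^{-KH}$ is convex. Therefore $H$ is bounded below by the smaller of its values at the endpoints.

## 3 An Inequality on a Ray

In this section $U(t,e)$ is a smooth function on $\mathbb{R}^2$ with values in $(0,1]$, and $V=U^{-\gamma}$ is convex. Subscripts denote partial derivatives. All functions are evaluated at $e=0$, and primes and integrals refer to $t$. The weight $q$ is positive and continuously differentiable on $[0,b]$.

**Lemma 3.1** *Let $\rho\in C^1[0,b]$ satisfy $\rho(b)U_e(b)=0$, and put $D=U_e+\rho U_t/q$. Then*

$$\int_0^b qU_{ee}\le 2\rho(0)U_e(0)+\int_0^b\Big[\frac{\ell qD^2}{U}+2\rho'D-\frac{(\rho^2U_t)'}{q}\Big].\tag{2}$$

**Proof:** Convexity of $V$ in the direction $(c,1)$ means that

$$U_{ee}+2cU_{te}+c^2U_{tt}\le \ell\,(U_e+cU_t)^2/U .$$

Take $c=\rho/q$, multiply by $q$, and integrate the term $2\rho U_{te}$ by parts. Then substitute $2\rho'U_e=2\rho'D-2\rho\rho'U_t/q$. □

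We call $U$ *$\eta$-flat* on $[0,\tau]$ if $U\ge1/2$ and $(1+t)|U_t|\le\eta$ on this interval, and

$$\int_0^\tau\big[|U_t|+(1+t)(-U_{tt})_+\big]\le\eta .$$

**Lemma 3.2** *For all $R\ge0$, $\sigma\in(0,1]$ and $\eta>0$ there is $\delta\in(0,1]$ with the following property. If $V\le1+\delta$ on $[-1,R+\sigma]$, $b\ge R$, and $\tau$ maximizes $U$ on $[R,b]$, then $U$ is $\eta$-flat on $[0,\tau]$ and nonincreasing on $[\tau,b]$.*

**Proof:** Convexity of $V$ gives the monotonicity, and also $V\le1+\delta$ on $[0,\tau]$. Thus $U\ge1/2$ there.

For $t\in[0,\tau]$ we have $(1+t)V_t(t)\ge V(t)-V(-1)\ge-\delta$ and $V_t(t)\le V_t(\tau)$. The last number is nonpositive if $\tau>R$, and at most $\delta/\sigma$ if $\tau=R$. Hence $(1+t)|V_t|\le\delta':=(1+R)\delta/\sigma$. Furthermore,

$$\int_0^\tau|V_t|\le2\delta,\qquad \int_0^\tau(1+t)V_{tt}=\big[(1+t)V_t-V\big]_0^\tau\le3\delta'.$$

Since $|U_t|\le|V_t|$ and $(-U_{tt})_+\le V_{tt}$, it suffices to have $5\delta'\le\eta$. □

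**Lemma 3.3** *Let $U$ be $\eta$-flat on $[0,\tau]$. If $\rho^2\le M(1+t)q$ on $[0,\tau]$ and $\int_0^\tau(\rho')^2/q\le M$, then*

$$\int_0^\tau\frac{\rho^2U_t^2}{q}\le M\eta^2,\qquad -\int_0^\tau\frac{(\rho^2U_t)'}{q}\le3M\eta .$$

**Proof:** The first integral is at most $M\int_0^\tau(1+t)U_t^2\le M\eta^2$. The Cauchy–Schwarz inequality then gives $\int_0^\tau2|\rho\rho'U_t|/q\le2M\eta$. Finally, $-\int_0^\tau\rho^2U_{tt}/q\le M\eta$. □

In the next result it is essential that the coefficient of $y^2$ does not depend on $K$.

**Proposition 3.4** *For all $A,B,K\ge1$ there is $\eta=\eta(A,B,K,\gamma)>0$ with the following property. Let $0\le\tau\le b$, let $\kappa$ be positive and continuous on $[0,b]$, and assume:*

*(i) $\int_0^bq\le A$ and $\int_0^b\kappa^2/q\le A$;*

*(ii) $(1/q)'\ge K\max\{1,\kappa^2/q^2\}$ on $(\tau,b)$;*

*(iii) for every $t\in[0,\tau]$, the number $B(1+t)q(t)$ is an upper bound for $\int_t^bq$, and for $1/(1/q)'$ on $(\tau,b)$.*

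*If $U$ is $\eta$-flat on $[0,\tau]$ and nonincreasing on $[\tau,b]$, then*

$$\int_0^bqU_{ee}\le(2\ell A+3)\,y^2-\frac K{12}\Lambda^2,\quad\text{where } y=\frac{U_e(0)}{U(0)},\ \ \Lambda=\int_0^b\kappa\,|U_e-yU|.\tag{3}$$

**Proof:** Put $L=\ell+AK$, and let $\rho$ solve the linear differential equation

$$\rho'=-Lq\Delta/U,\qquad \rho(b)=0,\qquad\text{where } \Delta=U_e+\rho U_t/q-yU=D-yU .$$

Define

$$\mathcal E=\int_0^b\frac{q\Delta^2}{U},\qquad \mathcal T=\int_\tau^b\rho^2\Big(\frac1q\Big)'|U_t|,\qquad Z=\int_0^\tau\frac{\rho^2U_t^2}{q}.$$

We first bound $\rho$ on $[0,\tau]$. Fix $t\le\tau$ and write $\omega=B(1+t)q(t)$. We use the Cauchy–Schwarz inequality, (iii), and $\int_\tau^b|U_t|\le1$ to obtain

$$|\rho(t)-\rho(\tau)|\le L\sqrt{2\mathcal E\omega},\qquad U(\tau)|\rho(\tau)|\le\int_\tau^b|U\rho'+\rho U_t|\le L\sqrt{\mathcal E\omega}+\sqrt{\mathcal T\omega}.$$

Also $\int_0^\tau(\rho')^2/q\le2L^2\mathcal E$. Thus Lemma 3.3 applies with $M=36L^2B(\mathcal E+\mathcal T)$. In particular, $Z\le M\eta^2$.

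Since $2\rho(0)U_e(0)=-2y\int_0^b(\rho U)'$, inequality (2) becomes

$$\int_0^bqU_{ee}\le\int_0^b\Big[\frac{\ell qD^2}U+2\rho'\Delta-2y\rho U_t-\frac{(\rho^2U_t)'}q\Big].$$

The first two terms on the right contribute at most

$$2\ell\mathcal E+2\ell Ay^2-2L\mathcal E=2\ell Ay^2-2AK\mathcal E.$$

By (i) and (ii), the third contributes at most

$$2|y|\big(\sqrt{AZ}+\sqrt{\mathcal T}\big)\le3y^2+AZ+\mathcal T/2 .$$

The fourth contributes at most $3M\eta$ on $[0,\tau]$. If $\tau<b$, its integral over $[\tau,b]$ equals $\rho(\tau)^2U_t(\tau)/q(\tau)-\mathcal T\le-\mathcal T$, by integration by parts. If $\tau=b$, then $\mathcal T=0$. Therefore

$$\int_0^bqU_{ee}\le(2\ell A+3)y^2-2AK\mathcal E-\mathcal T/2+AZ+3M\eta .$$

Choose $\eta$ so that $36L^2B(2AK\eta^2+3\eta)\le1/4$. Then $2AKZ+3M\eta\le(\mathcal E+\mathcal T)/4$, and so

$$\int_0^bqU_{ee}\le(2\ell A+3)y^2-\tfrac14\big(AK\mathcal E+AKZ+\mathcal T\big).$$

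Finally, $U_e-yU=\Delta-\rho U_t/q$. Hence (i) and (ii) give $\Lambda\le\sqrt{A\mathcal E}+\sqrt{AZ}+\sqrt{\mathcal T/K}$. It follows that $K\Lambda^2\le3(AK\mathcal E+AKZ+\mathcal T)$, which proves (3). □

## 4 Factors with Regular Tails

Let $W$ be a random vector in $\mathbb{R}^d$. We impose the following assumption on it.

**Tail Condition.** *$W$ has a positive, continuously differentiable density $\varphi$, and there is $\alpha\in(0,1]$ such that for all sufficiently large $\|w\|$*

$$\langle w,\nabla\varphi(w)\rangle+\alpha\|\nabla\varphi(w)\|\le-(d+\alpha)\varphi(w).\tag{4}$$

The shape of $\varphi$ on bounded sets is unrestricted.

**Theorem 4.1** *Let $W$ satisfy the Tail Condition and let $r\in\mathbb{R}$. There is $p^*=p^*(\varphi,r)<1$ with the following property. For every $m$ and every $Y\in\mathbb{R}^m$ such that $G(z,w)=\mathbb P[Y\le z\mid W=w]$ is upper semicontinuous and $r$-concave in $(z,w)$, the set $\mathcal Z_p$ is convex for all $p\in(p^*,1)$.*

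**Proof:** We first decompose $\varphi$ into weights on rays. Let $\chi$ be a smooth probability density supported in $\{\|a\|\le\alpha\}$, and let $\Theta$ be the unit sphere with its surface measure (the counting measure if $d=1$). The function

$$\mu(w)=\int\chi(a)\|w-a\|^{1-d}\,da$$

is positive and smooth. For $\|a\|\le\alpha$ and $\theta\in\Theta$ put $q_{a,\theta}(t)=\varphi(a+t\theta)/\mu(a+t\theta)$. Polar coordinates centered at $a$ show that, for bounded measurable $\psi$,

$$\int\psi\varphi\,dw=\int\chi(a)\int_\Theta\int_0^\infty q_{a,\theta}(t)\,\psi(a+t\theta)\,dt\,d\theta\,da.\tag{5}$$

As $t\to\infty$, we have $t^{d-1}\mu(a+t\theta)\to1$ and $t\frac{d}{dt}\log\mu(a+t\theta)\to1-d$, uniformly in $(a,\theta)$. By (4), $t\frac d{dt}\log\varphi(a+t\theta)\le-d-\alpha$ for large $t$. Hence there is $R_0\ge1$ such that every $q=q_{a,\theta}$ satisfies $tq'/q\le-1-\alpha/2$ on $[R_0,\infty)$. On $[0,R_0]$ these weights lie between two positive constants. For $t\ge R_0$ it follows that $tq(t)$ decreases to 0, uniformly in $(a,\theta)$, and that

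$$\int_t^\infty q\le\frac2\alpha\,tq(t),\qquad \Big(\frac1q\Big)'(t)\ge\frac1{tq(t)} .$$

Take $\kappa=q$. Conditions (i) and (iii) of Proposition 3.4 hold whenever $\tau\ge R_0$, with $A$ and $B$ depending only on $\varphi$. For each $K$ there is $R\ge R_0$ such that (ii) holds whenever $\tau\ge R$.

The value of $K$ will be fixed below. Given $K$, choose this $R$, then $\eta$ from Proposition 3.4, and then $\delta$ from Lemma 3.2 with $\sigma=1$.

Let $G_N,V_N$ be given by Lemma 2.1, and put $F_N(z)=\int G_N(z,w)\varphi(w)\,dw$. The set

$$\mathcal C_N=\{z: V_N(z,w)\le1+\delta\ \text{ for all } \|w\|\le R+2\}$$

is convex. Fix $z\in\mathcal C_N$ and $h\in\mathbb{R}^m$. Let $H,H',H''$ be the value and the derivatives of $e\mapsto F_N(z+eh)$ at 0. They may be computed under the integral sign.

Lemma 3.2 and Proposition 3.4 apply to $U(t,e)=G_N(z+eh,a+t\theta)$ for every $b>R$. Letting $b\to\infty$ and using (5), we obtain

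$$H''\le\int\chi(a)\int_\Theta\Big[(2\ell A+3)\,y(a)^2-\frac K{12}\Lambda_{a,\theta}^2\Big]d\theta\,da.\tag{6}$$

Here $y(a)=U_e(0)/U(0)$ does not depend on $\theta$, and $\Lambda_{a,\theta}=\int_0^\infty q_{a,\theta}|U_e-y(a)U|$.

On the other hand, polar coordinates centered at $a$ give

$$H'-y(a)H=\int_\Theta\int_0^\infty t^{d-1}\mu(a+t\theta)\,q_{a,\theta}(t)\,\big(U_e-y(a)U\big)\,dt\,d\theta .$$

The factor $t^{d-1}\mu(a+t\theta)$ is uniformly bounded, and $H\ge\frac12\mathbb P[\|W\|\le1]$. Hence

$$y(a)^2\le C\Big((H')^2+\int_\Theta\Lambda_{a,\theta}^2\,d\theta\Big),$$

where $C\ge1$ depends only on $\varphi$. We fix $K=12(2\ell A+3)|\Theta|C$. Then (6) yields $H''\le K(H')^2$. Thus $F_N$ is quasi-concave on $\mathcal C_N$.

It remains to place $\mathcal Z_p$ in $\mathcal C_N$. For $z\in\mathcal Z_p$, the set $\{w:V(z,w)\le1+\delta/2\}$ is closed and convex. By Markov's inequality, its complement has probability at most $(1-p)/\delta_1$, where $\delta_1=1-(1+\delta/2)^{-1/\gamma}$.

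Suppose that the complement contains a point of norm at most $R+2$. By separation, it then contains a unit ball lying in $\{\|w\|\le R+4\}$. All such balls have probability at least some $\pi_0>0$. This is impossible if $p>p^*:=1-\delta_1\pi_0$.

For such $p$ we conclude that $\mathcal Z_p\subset\mathcal C_N$ for all $N\ge2/\delta$. If $z$ lies on the segment joining $z^0,z^1\in\mathcal Z_p$, then $F_N(z)\ge\min\{F_N(z^0),F_N(z^1)\}$. Letting $N\to\infty$ gives $F(z)\ge p$. □

Example 5.2 below shows that the theorem is false with $\alpha=0$.

## 5 Scale Factors

Let now $Y=SX$, where $S>0$ is independent of $X\in\mathbb{R}^m$, and $X$ has an $r$-concave distribution function $G$. We assume the sign condition

$$\mathbb P[X_i<0]<p,\qquad i=1,\dots,m,\tag{7}$$

which implies $\mathcal Z_p\subset\mathbb{R}^m_+$. It holds for nonnegative components, and for symmetric components if $p>1/2$.

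Theorem 4.1 does not apply, because $G(z/s)$ need not be $r$-concave in $(z,s)$. If $G$ and the density of $1/S$ are log-concave, convexity follows from Ball's inequality [1]. The next theorem needs no concavity of the law of $S$. Its criterion is of the kind known from weighted Hardy inequalities [8].

**Theorem 5.1** *Let $S$ have a positive, continuously differentiable density $\varphi$ on $(0,\infty)$, with $(1/\varphi)'(s)\to\infty$ as $s\to\infty$. The following statements are equivalent.*

*(a) For every $r\in\mathbb{R}$ there is $p^*=p^*(\varphi,r)<1$ such that $\mathcal Z_p$ is convex for all $p\in(p^*,1)$, all $m$, and all $X$ that satisfy (7) and have an $r$-concave distribution function.*

*(b) There is $p^*<1$ such that $\mathcal Z_p$ is convex for all $p\in(p^*,1)$ and all $X\in\mathbb{R}^3_+$ whose components are independent and have log-concave distribution functions.*

*(c) There are $C,s_0>0$ such that*

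$$\int_{s_1}^{s_2}\frac{\varphi(s)}{s^2}\,ds\le C\Big(\frac{\varphi(s_1)}{s_1}+\frac{\varphi(s_2)}{s_2}\Big)\qquad\text{for all } 0<s_1<s_2\le s_0.\tag{8}$$

Since $\varphi$ is integrable, $(1/\varphi)'$ is never bounded above near infinity. The tail assumption therefore asks only that its limit exist.

**Proof:** Put $Q(t)=\varphi(1/t)$, so that $1/S$ has the density $Q(t)/t^2$. Condition (8) says that

$$\int_{t'}^{t''}Q\le C\big(t'Q(t')+t''Q(t'')\big)\qquad\text{for } 1/s_0\le t'<t''.\tag{9}$$

The implication (a) ⇒ (b) is immediate.

*(c) ⇒ (a).* We split $(0,\infty)$ at the point 2 and define

$$q^\pm(t)=Q(2\pm t),\qquad \kappa^\pm(t)=q^\pm(t)/(2\pm t).$$

If $\liminf_{t\to\infty}tQ(t)=0$, let $t''\to\infty$ in (9) along a suitable sequence. Otherwise, take $t'=1/s_0$ in (9). By the continuity and positivity of $Q$, these two cases give, respectively, a constant $B_0\ge1$ such that

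$$\int_t^\infty q^+\le B_0(1+t)q^+(t)\quad\text{for all } t\ge0,\tag{10}$$

or

$$1+\int_0^tq^+\le B_0(1+t)q^+(t)\quad\text{for all } t\ge0.\tag{11}$$

Let $G_N,V_N$ be given by Lemma 2.1, and put $F_N(z)=\mathbb E\,G_N(z/S)$. Consider the convex set

$$\mathcal C_N=\{z>0:V_N(\sigma z)\le1+\delta\},$$

where $\sigma,\delta\in(0,1]$ will depend only on $\varphi$ and $r$.

Fix $z\in\mathcal C_N$ and $h\in\mathbb{R}^m$, and put $U^\pm(t,e)=G_N((2\pm t)z+eh)$. The function $U^+$ is nondecreasing in $t$, and $U^-$ is nonincreasing. Both have the same ratio $y=U_e(0)/U(0)$. Choose $b>0$ so that $G_N=1$ in a neighborhood of $\{tz:t\ge2+b\}$. The derivatives of $e\mapsto F_N(z+eh)$ at 0 are

$$H'=\int_0^2\kappa^-U_e^-+\int_0^b\kappa^+U_e^+,\qquad H''=\int_0^2q^-U_{ee}^-+\int_0^bq^+U_{ee}^+ .$$

We begin with $U^-$. Condition (i) of Proposition 3.4 holds for any $A\ge4$. Writing $s=1/(2-t)$, we have

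$$(1/q^-)'(t)=s^2(1/\varphi)'(s),\qquad \kappa^-(t)/q^-(t)=s .$$

Thus, for any $K\ge1$, condition (ii) holds with $\tau=R$ for some $R=R(K)\in(1,2)$. Condition (iii) holds with some $B=B(K)$, because $q^-$ is bounded away from zero on $[0,R]$.

Put $\sigma=(2-R)/2$. For small $\delta$, Lemma 3.2 and Proposition 3.4 apply on every interval $[0,b']$ with $R<b'<2$. Letting $b'\to2$, we obtain

$$\int_0^2q^-U^-_{ee}\le(2\ell A+3)y^2-\frac K{12}\Lambda_-^2,\qquad \Lambda_-=\int_0^2\kappa^-|U_e^--yU^-|.\tag{12}$$

For $U^+$ we use Lemma 3.2 with $0$ and $1$ in place of $R$ and $\sigma$, and with $\tau=b$. It shows that $U^+$ is $\eta$-flat on all of $[0,b]$, for any prescribed $\eta$, if $\delta$ is small.

Suppose that (10) holds, and take $A=\max\{4,\int_2^\infty Q\}$. Proposition 3.4 with $\tau=b$ gives the analogue of (12) for $U^+$, with $\Lambda_+=\int_0^b\kappa^+|U_e^+-yU^+|$. Moreover,

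$$|y|\cdot\frac12\int_1^2\frac{Q(t)}t\,dt\le|y|\Big(\int_0^2\kappa^-U^-+\int_0^b\kappa^+U^+\Big)\le|H'|+\Lambda_-+\Lambda_+ .$$

Hence $y^2\le C_1\big((H')^2+\Lambda_-^2+\Lambda_+^2\big)$, where $C_1\ge1$ depends only on $\varphi$. The choice $K=24(2\ell A+3)C_1$ gives $H''\le K(H')^2$.

Suppose instead that (11) holds. With $A=4$ and $K=1$, the right side of (12) is at most $cy^2$, where $c=8\ell+3$. Apply Lemma 3.1 to $U=U^+$ and $q=q^+$, with $\rho$ solving

$$\rho'=-\ell qD/U,\qquad\rho(0)=-2cy .$$

This is allowed because $U_e(b)=0$. Put $\mathcal E=\int_0^bqD^2/U$. Then

$$\rho(t)^2\le8c^2y^2+4\ell^2\mathcal E\int_0^tq,\qquad \int_0^b(\rho')^2/q\le2\ell^2\mathcal E.$$

By (11), Lemma 3.3 applies with $M=B_0(8c^2y^2+4\ell^2\mathcal E)$. For $\eta$ small in terms of $B_0$ and $\ell$, we get

$$\int_0^bq^+U_{ee}^+\le-2cy^2-\ell\mathcal E+3M\eta\le-cy^2 .$$

Thus $H''\le0$.

In both cases $F_N$ is quasi-concave on $\mathcal C_N$. Every $z\in\mathcal Z_p$ is nonnegative and satisfies

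$$\big(1-G(\sigma z)\big)\,\mathbb P[S\ge1/\sigma]\le1-p .$$

Hence $V(\sigma z)\le1+\delta/2$ if $p$ exceeds some $p^*(\varphi,r)<1$. The strictly positive points of $\mathcal Z_p$ then belong to $\mathcal C_N$ for $N\ge2/\delta$. Letting $N\to\infty$, we see that they form a convex set. Its closure is $\mathcal Z_p$.

*(b) ⇒ (c).* Suppose that (c) fails, and fix $\delta>0$. Let $X_i=\max\{0,1-\xi_i/\delta\}$, where $\xi_1,\xi_2,\xi_3$ are independent standard exponential variables. Their distribution functions are log-concave, and

$$G(z)=\exp\Big(-\delta\sum_{i=1}^3(1-z_i)_+\Big),\qquad z\ge0 .$$

For $1=t_1<t_2<t_3$ put $z_i=1/t_i$ and $U(t)=G(tz)\in[e^{-3\delta},1]$. For $h\in\mathbb{R}^3$ let $y(t)=\delta\sum_{i:\,t<t_i}h_i$. Differentiating $e\mapsto F(z+eh)$ at 0, we find

$$H'=\int_0^\infty\frac{UyQ}{t}\,dt,\qquad H''=\int_0^\infty Uy^2Q\,dt-\delta\sum_{i=1}^3h_i^2\,U(t_i)\,t_iQ(t_i).$$

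The last sum comes from the moving endpoints $1/(z_i+eh_i)$.

Take $\delta h=(-c,-1,1)$. Then $y=-c$ on $(0,1)$, $y=1$ on $(t_2,t_3)$, and $y=0$ on $(1,t_2)$ and beyond $t_3$. Choose $c$ so that $H'=0$, and put $I=\int_{t_2}^{t_3}Q$. By the Cauchy–Schwarz inequality, $c^2\le C_2I\,\mathbb P[S\le1/t_2]$, where $C_2$ depends only on $\delta$ and $\varphi$. Furthermore,

$$H''\ge e^{-3\delta}I-\delta^{-1}\big(c^2Q(1)+t_2Q(t_2)+t_3Q(t_3)\big).\tag{13}$$

Since (9) fails for all $C$ and $s_0$, there are pairs $(t_2,t_3)$ with $t_2\to\infty$ and $t_2Q(t_2)+t_3Q(t_3)=o(I)$. For one of them $H''>0$. For small $e>0$ we then have

$$p:=\min\{F(z+eh),F(z-eh)\}>F(z)\ge e^{-3\delta}.$$

The set $\mathcal Z_p$ is not convex. As $\delta$ was arbitrary, (b) fails. □

**Example 5.2** The same construction shows that Theorem 4.1 needs $\alpha>0$. Let $d=1$, and let $\varphi$ be a positive smooth density proportional to $1/(|w|\log^2|w|)$ for large $|w|$. It satisfies (4) with $\alpha=0$.

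Take $t_1=1$, $t_3=t_2^2$ and $Y_i=-W-t_i\xi_i/\delta$, with the $\xi_i$ independent of $W$. The conditional distribution function is jointly log-concave. At $z_i=-t_i$ it equals $\exp(-\delta\sum_i(1-w/t_i)_+)$. Hence $F(z)\ge\mathbb E\,e^{-3\delta(1+|W|)}$, which tends to 1 as $\delta\to0$.

Choose $(\delta h_i/t_i)_{i=1}^3=(-c,-1,1)$ with $H'=0$. Differentiation gives (13) with $\varphi$ in place of $Q$. As $t_2\to\infty$, the integral $I$ has the exact order $1/\log t_2$, and $c=O(I)$. The subtracted terms are $O(1/\log^2t_2)$. Thus nonconvex sets $\mathcal Z_p$ occur at levels arbitrarily close to 1.

We return to $Y=SX$. With no assumption on $S$, the loss of probability in the convex hull is still bounded independently of $m$.

**Proposition 5.3** *Let $S>0$ have any distribution, let $G$ be $r$-concave, and assume (7). Then $F\ge p^{1+\gamma}$ on $\operatorname{co}\mathcal Z_p$. For log-concave $G$ the bound $p^2$ is best possible.*

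**Proof:** Let $s(u)$ be the quantile function of $S$, and put $P=p^\gamma$. For $z\in\mathcal Z_p$ the function $J(u)=G(z/s(u))^\gamma$ is nonincreasing, and $\int_0^1J\ge P$ by Jensen's inequality. For $u<P$ it follows that $J(u)>0$ and

$$\int_0^u(1-J)\le1-P-(1-u)(1-J(u))\le(1-u)J(u).$$

Therefore $\int_0^u1/J\le u+J(u)^{-1}\int_0^u(1-J)\le1$. Letting $u\to P$ gives

$$\int_0^PG(z/s(u))^{-\gamma}\,du\le1 .$$

The left side is convex in $z$, so the inequality holds on $\operatorname{co}\mathcal Z_p$. Jensen's inequality on $(0,P)$ now yields $F(z)\ge P\cdot P^{1/\gamma}=p^{1+\gamma}$.

For the last assertion, let $X_1=1$ and let $X_2$ be uniform on $[0,1]$. Let $S=1$ with probability $p$, and $S=1+\delta$ otherwise. The points $(1,1)$ and $(1+\delta)(1,p)$ belong to $\mathcal Z_p$. On the open segment joining them $F(z)\le pz_2$, and $pz_2\to(1+\delta)p^2$ at the second endpoint. Here $\delta>0$ is arbitrary. □

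## 6 The Primal Method

We recall the method of [4]. It uses a tolerance $\varepsilon\ge0$ and a compact set $\mathcal B$ that contains every $p$-efficient point lying below $g(x)$ for some $x\in\mathcal D$. As in [4], we assume that Step 0 can be carried out.

**Step 0:** Take a $p$-efficient point $v^1$ and $\tilde x\in\mathcal D$ with $g(\tilde x)>v^1$. Put $k=1$.

**Step 1:** Maximize $f(x)$ over $x\in\mathcal D$ and $z\in\operatorname{co}\{v^1,\dots,v^k\}$, subject to $g(x)\ge z$. Let $x^k$ be a solution and $u^k\ge0$ a multiplier of this inequality.

**Step 2:** Find a $p$-efficient minimizer $v^{k+1}$ of $\langle u^k,\cdot\rangle$ on $\mathcal Z_p\cap\mathcal B$. Put $\pi_k=\min_{j\le k}\langle u^k,v^j-v^{k+1}\rangle$.

**Step 3:** Stop if $\pi_k\le\varepsilon$. Otherwise replace $k$ by $k+1$ and return to Step 1.

If the method stops, we continue $\{x^k\}$ as a constant sequence. Let $f^*$ be the optimal value of the original problem (1).

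**Theorem 6.1** *(a) Let $Y$ and $p>p^*$ be as in Theorem 4.1, or as in Theorem 5.1(a) with $\varphi$ satisfying (8). Then every $x^k$ is feasible for (1). If $\varepsilon=0$, then $f(x^k)\to f^*$ and all accumulation points of $\{x^k\}$ solve (1). If $\varepsilon>0$, the method stops at an $\varepsilon$-optimal solution of (1).*

*(b) Under the assumptions of Proposition 5.3, every $x^k$ satisfies $\mathbb P[g(x^k)\ge Y]\ge p^{1+\gamma}$. If $\varepsilon=0$, then $\lim f(x^k)\ge f^*$.*

*(c) Let $\varphi$ be as in Theorem 5.1, but violate (8). Then, for some levels $p$ arbitrarily close to 1, there are problems with $n=1$ and $X$ as in Theorem 5.1(b) on which the method with $\varepsilon=0$ converges to an infeasible point.*

**Proof:** We begin with the compactness argument of [4]. By the definition of $u^k$,

$$f(x)+\langle u^k,g(x)-v^j\rangle\le f(x^k)\qquad\text{for all } x\in\mathcal D,\ j\le k .$$

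The choice $x=\tilde x$, $j=1$ shows that $\{u^k\}$ is bounded. Since $\mathcal B$ is compact, $\min_{j\le k}\|v^j-v^{k+1}\|\to0$ in every infinite run, and so $\pi_k\to0$. The same inequality and Step 2 give

$$f(x)\le f(x^k)+\pi_k\quad\text{if } x\in\mathcal D \text{ and } g(x)\in\operatorname{co}(\mathcal Z_p\cap\mathcal B)+\mathbb{R}^m_+ .\tag{14}$$

Every point of $\mathcal Z_p$ dominates a $p$-efficient point [4, Prop. 2.4]. Thus (14) applies to all feasible points of (1), and $f^*\le f(x^k)+\pi_k$. The values $f(x^k)$ are nondecreasing, and $g(x^k)\in\operatorname{co}\mathcal Z_p$.

Part (b) now follows from Proposition 5.3. In part (a), Theorems 4.1 and 5.1 give $\operatorname{co}\mathcal Z_p=\mathcal Z_p$. Hence $x^k$ is feasible and $0\le f^*-f(x^k)\le\pi_k$. The feasible set is closed, so accumulation points are optimal.

For (c), take $p$ and the points $z\pm eh\in\mathcal Z_p$, $z\notin\mathcal Z_p$, from the last part of the proof of Theorem 5.1. Let $f(x)=-x$, $g(x)=z+x(1,1,1)$ and $\mathcal D=[0,L]$, where $g(L)>z\pm eh$. Then $\mathcal B$ contains $p$-efficient points below both $z\pm eh$, so (14) applies to $x=0$. Therefore $x^k\to0$, which is infeasible. □

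In case (a) the convex hull problem coincides with (1). Hence the duality results and the dual method of [4, Sections 3 and 4] also apply to (1) itself, under the assumptions made there.

## 7 Illustration

In the cash matching problem of [4], $Y$ is the vector of cumulative liabilities and is assumed normal. Suppose instead that

$$Y=X+\Gamma W,$$

where $X$ has any log-concave density and $W$ is an independent vector of $d$ economic factors. The distribution function $G$ of $X$ is log-concave [9], so $G(z-\Gamma w)$ is jointly log-concave.

Let the density of $W$ be a finite mixture of nondegenerate normal and multivariate Student densities, representing market regimes. For a normal density, $\langle w,\nabla\log\varphi\rangle$ is negative of order $\|w\|^2$, while $\|\nabla\log\varphi\|=O(\|w\|)$. For a Student density with $\nu>0$ degrees of freedom, these quantities tend to $-d-\nu$ and 0. Inequality (4) is preserved by finite mixtures, so the Tail Condition holds.

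The function $F$ need not be quasi-concave. Nevertheless, Theorem 6.1 gives an optimal portfolio above a level $p^*$ that is the same for every horizon, every matrix $\Gamma$ and every such $X$.

Suppose next that nonnegative liabilities $X$, with a log-concave distribution function, are multiplied by an independent exchange rate $S$. Lognormal, gamma and Weibull densities all satisfy $(1/\varphi)'\to\infty$.

- For a lognormal density, $t^2Q(t)$ is eventually decreasing. Then $\int_t^\infty Q\le tQ(t)$ for large $t$, and (8) holds.
- For a gamma or Weibull density with shape $\nu$, the function $\varphi(s)$ has the exact order $s^{\nu-1}$ at zero. Condition (8) holds for $\nu\ne2$. For $\nu=2$, its left side grows like $\log(s_2/s_1)$ while its right side stays bounded.

Thus, among these laws, a uniform level of exactness fails to exist only for the gamma and Weibull laws of shape 2. Even then, running the method at the level $\sqrt p$ produces only points that are feasible for (1), by Theorem 6.1(b).
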